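# Sharp limits to asymptotic normality in the maximum entropy model on graphs with an increasing number of weight levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the maximum entropy model on $n$ vertices with edge weights in $\{0,\dots,q-1\}$. For fixed $q$ and bounded parameters, Yan, Zhao and Qin (2015) proved that finitely many maximum likelihood estimators are asymptotically independent and normal, with variances given by the reciprocal diagonal of the Fisher information. We determine how fast $q$ may grow. If $q\to\infty$ and the parameters lie in a fixed cube $[-B,B]^n$, their conclusion holds outside a vanishing fraction of the cube if and only if $q\log q=o(n)$. The necessity applies to every estimator and follows from a lower bound on the Bayes risk. For nearly equally spaced parameters, subject to a separation condition when $q/n$ is unbounded, we also find the limit law at all but $o(n)$ vertices for every growth rate of $q$. Beyond the threshold, these errors are Gaussian, have variance of order $n^{-2}\log n$, and are logarithmically correlated.

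## 1 Introduction

The weights of a network, such as differences between spike times, are often recorded on a scale with finitely many levels. The number $q$ of levels depends on the measuring device, and it need not be small compared with the number $n$ of vertices. It is therefore useful to know whether inference justified for fixed $q$ remains valid on a fine scale.

For $q=2$, the maximum entropy model is the $\beta$-model. Its maximum likelihood estimator (MLE) is uniformly consistent (Chatterjee, Diaconis and Sly, 2011) and asymptotically normal (Yan and Xu, 2013). For fixed $q$ and bounded parameters, Hillar and Wibisono (2013) proved consistency. Under the same assumptions, Yan, Zhao and Qin (2015, Theorem 1) proved that finitely many of the variables $v_{ii}^{1/2}(\hat\theta_i-\theta_i)$ are asymptotically independent and standard normal, where $V=(v_{ij})$ is the Fisher information. Fan, Zhang and Yan (2020) allow slowly growing parameters and noisy degrees, again with $q$ fixed. Wang, Zhang and Yan (2022) treat general weights, with error terms governed by uniform upper and lower bounds on derivatives of the mean function. In these results, $V^{-1}$ is replaced to first order by $\mathrm{diag}(1/v_{ii})$.

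Such a replacement can fail when the observed pairs form a poorly connected graph. See Jochmans and Weidner (2019) for linear models, and Chen (2023), whose error bounds for paired comparisons on planar grids contain a logarithmic effective resistance. Here every pair is observed and the parameters are bounded. A logarithm nevertheless appears as $q$ grows, and it places an exact limit on the theorem of Yan, Zhao and Qin.

We prove a lower bound for all estimators under the uniform prior on $[-B,B]^n$. We then show that $q\log q=o(n)$ is necessary and sufficient for the usual central limit theorem to hold on most of this cube. For nearly equally spaced parameters satisfying (3) below, and for most vertices, we obtain the central limit theorem that replaces it. When $q\ge n$, the correlations have the form found by Gustavsson (2005) for eigenvalues of the Gaussian unitary ensemble.

The lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995). For the MLE, we first bound the total nonlinear error over all edges, using self-concordance in the spirit of Bach (2010). We then pass to a typical vertex through the weak-type inequality for the Hilbert transform.

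Section 2 states the results and Section 3 discusses their scope. The proofs are in Appendices A–D.

## 2 A lower bound and asymptotic normalities

The weights $a_{ij}=a_{ji}$, $1\le i<j\le n$, are independent, with
$$P(a_{ij}=a)=\frac{e^{a(\theta_i+\theta_j)}}{\sum_{k=0}^{q-1}e^{k(\theta_i+\theta_j)}},\qquad a=0,\dots,q-1.\tag{1}$$
Let $\mu(s)$ and $v(s)=\mu'(s)$ be the mean and variance of $a_{ij}$ when $\theta_i+\theta_j=s$. The degrees $d_i=\sum_{j\ne i}a_{ij}$ have covariance matrix $V$, where $v_{ij}=v(\theta_i+\theta_j)$ for $i\neq j$ and $v_{ii}=\sum_{j\ne i}v_{ij}$. The MLE solves $d_i=\sum_{j\ne i}\mu(\hat\theta_i+\hat\theta_j)$ for all $i$. We set $\hat\theta=0$ if there is no solution.

Throughout, $B>0$ is fixed, $I=[-B,B]$ and $q=q_n\to\infty$. Put
$$m=\min(q,n),\qquad \sigma_n^2=\frac{2B}{nq}+\frac{2B^2}{\pi^2}\,\frac{\log m}{n^2}.\tag{2}$$

### 2.1 Uniformly distributed parameters

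The first theorem is proved in Appendix A.

**Theorem 1.** *Let $\theta$ be uniform on $I^n$, and let the graph follow (1) given $\theta$. For every $M\ge3$,*
$$\liminf_{n\to\infty}\ \inf_T\ E\min\Big\{\frac{(T-\theta_1)^2}{\sigma_n^2},\,M^2\Big\}\ge1-\frac8{M^2},$$
*where the infimum is over all estimators.*

When $q=o(n)$, the first term in (2) is asymptotic to $1/v_{11}$. The second term therefore obstructs the usual central limit theorem. On most of the cube it is the only obstruction.

**Theorem 2.** *Fix $r\ge1$. The following statements are equivalent.*

*(a) $q\log q=o(n)$.*

*(b) There are sets $\Theta_n\subset I^n$, of relative volume tending to one, such that along every sequence of parameters in $\Theta_n$,*
$$\big(v_{11}^{1/2}(\hat\theta_1-\theta_1),\dots,v_{rr}^{1/2}(\hat\theta_r-\theta_r)\big)\Rightarrow N(0,\mathrm{Id}_r).$$

*(c) There are sets $\Theta_n\subset I^n$, of relative volume tending to one, and estimators $T_n$, such that $v_{11}^{1/2}(T_n-\theta_1)\Rightarrow N(0,1)$ along every sequence of parameters in $\Theta_n$.*

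### 2.2 Equally spaced parameters

Let $\eta=2B/n$ and $t_j=-B+(j-\tfrac12)\eta$. Suppose that $\theta\in I^n$ and that, for a constant $\kappa$,
$$|\theta_j-t_j|\le\kappa\eta\ \text{ for all }j,\qquad |\theta_i+\theta_j|+1/q\ge\eta/\kappa\ \text{ for all }i\ne j.\tag{3}$$
The second condition is automatic, for large $\kappa$, if $q=O(n)$. The choice $\theta_j=t_j+\eta/4$ satisfies (3) for every $q$.

**Theorem 3.** *Assume (3), and let $q\to\infty$ at any rate. The MLE exists with probability tending to one. Moreover, there are nonrandom sets $\mathcal G_n$ of $n-o(n)$ vertices with the following property. Fix $r$, and take distinct $i_1,\dots,i_r\in\mathcal G_n$, which may depend on $n$. Suppose that*
$$\frac{2B^2}{\pi^2n^2\sigma_n^2}\log\frac{|\theta_{i_k}+\theta_{i_l}|+1/m}{|\theta_{i_k}-\theta_{i_l}|+1/m}\longrightarrow\Sigma_{kl}\qquad(k\ne l),$$
*and put $\Sigma_{kk}=1$. Then $\sigma_n^{-1}(\hat\theta_{i_k}-\theta_{i_k})_{k\le r}\Rightarrow N(0,\Sigma)$.*

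**Corollary 1.** *Assume (3) and $q\log q/n\to\lambda\in[0,\infty]$. The sets $\mathcal G_n$ can be chosen so that, for $i\in\mathcal G_n$ and $\lambda<\infty$,*
$$v_{ii}^{1/2}(\hat\theta_i-\theta_i)\Rightarrow N(0,\,1+B\lambda/\pi^2).$$
*If $\lambda=\infty$, the absolute value of the left side tends to infinity in probability. For $i,i+1\in\mathcal G_n$, the correlation in the limit law of Theorem 3 is $B\lambda/(\pi^2+B\lambda)$, read as $1$ when $\lambda=\infty$.*

Theorems 2 and 3 and Corollary 1 are proved in Appendices B–D.

**Remark 1.** An edge carries information of order $(|\theta_i+\theta_j|+1/q)^{-2}$. Raising the parameters near a point $a$ while lowering those near $-a$ leaves the most informative edges unchanged. Each scale between $1/m$ and $1$ supplies such a perturbation, and together they produce the factor $\log m$.

**Remark 2.** For $q\ge n$ we have $\sigma_n^2\sim2B^2\log n/(\pi^2n^2)$. In Theorem 3, additional levels then bring no further precision to first order. Two vertices of $\mathcal G_n$ with $|i-j|=n^{a+o(1)}$, $0\le a<1$, have limiting correlation $1-a$.

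**Remark 3.** Under (3) with $q\le n$, we have $v_{ii}\asymp nq$. Proposition 1 of Yan, Zhao and Qin (2015) bounds the error of the diagonal approximation by $O(q^4/n^2)$. That bound is negligible against $1/v_{ii}$ only for $q=o(n^{1/5})$.

## 3 Summary and discussion

For most parameters in a fixed symmetric cube, the central limit theorem with variances $1/v_{ii}$ extends from fixed $q$ to $q=o(n/\log n)$. No estimator extends it further. For equally spaced parameters satisfying (3), normality persists at most vertices beyond this point, but the variance changes and asymptotic independence is lost.

The results have three limitations. Theorem 2 does not give the threshold for the worst parameter vector in the cube. Theorem 3 does not identify the exceptional vertices. Beyond the threshold, we prove that the MLE has asymptotic variance $\sigma_n^2$ only under (3), so attainment of the bound in Theorem 1 for random parameters remains open in that range.

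## Appendix A

Constants $c,C>0$ may depend on $B$, $\kappa$ and other quantities declared fixed, and $n$ is large. Write
$$\ell=\frac1m,\qquad K=\frac nm,\qquad\langle s\rangle=|s|+\ell,\qquad\alpha=\frac{2B}{nq},\qquad\beta=\frac{\eta^2}{2\pi^2}.$$
Then $\sigma_n^2=\alpha+\beta\log m$ and $n^2\sigma_n^2\asymp K+\log n$.

Put $s_{jk}=\theta_j+\theta_k$. For an edge $e=\{j,k\}$ and $\zeta\in\mathbb R^n$, write $s_e=s_{jk}$, $v_e=v_{jk}$ and $\zeta_e=\zeta_j+\zeta_k$. Thus $\|\zeta\|_V^2:=\zeta^TV\zeta=\sum_ev_e\zeta_e^2$. We use Hardy's inequality in the form $\int\{g(x)-g(a)\}^2(x-a)^{-2}dx\le4\int g'^2$, on an interval containing $a$.

**Lemma 1.** *Let $J(s)=1/\{4\sinh^2(s/2)\}$. Then $v(s)=J(s)-q^2J(qs)\le s^{-2}$ and $\int_{\mathbb R}v=q-1$. For $|s|\le2B+2$,*
$$v(s)\asymp(|s|+1/q)^{-2},\qquad|v'(s)|\le C(|s|+1/q)^{-3},\qquad|v(s)-J(s)|\le\frac C{q|s|^3}.$$

*Proof.* The formula follows by differentiating $\log\{\sinh(qs/2)/\sinh(s/2)\}$ twice. The integral is the total increase of $\mu$. The last bound holds because $s^3J(s)$ is bounded.

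The function $J_0(s)=s^{-2}-J(s)$ is smooth and positive, with $J_0\asymp(1+|s|)^{-2}$ and $|J_0'|\le C(1+|s|)^{-3}$. The identity $v(s)=q^2J_0(qs)-J_0(s)$ gives the other upper bounds, and it gives the lower bound when $q|s|$ is bounded. When $q|s|$ exceeds a large constant, the lower bound follows from $J(s)\ge cs^{-2}$ and the last bound. ∎

For $a\in I$, define the odd function
$$\gamma_a(x)=\frac12\log\frac{(x+a)^2+\ell^2}{(x-a)^2+\ell^2}.$$

**Lemma 2.** *We have $\int_I\gamma_a^2\le C$, $|\gamma_a'|\le m$ and $\int_{\mathbb R}\gamma_a'^2\le Cm$. Also*
$$\iint_{\mathbb R^2}\frac{\{\gamma_a(x)-\gamma_a(y)\}^2}{(x-y)^2}\,dx\,dy=2\pi^2\log(1+a^2m^2),\tag{4}$$
$$\int_{\mathbb R}\frac{\gamma_a(x)-\gamma_a(y)}{(x-y)^2+\ell^2}\,dy=\pi^2\{p(x-a)-p(x+a)\}.\tag{5}$$
*Here $p(x)=\frac1{2\pi\ell}\log\frac{x^2+4\ell^2}{x^2+\ell^2}$ is a probability density, and $p(x)\le C\ell\langle x\rangle^{-2}$.*

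*Proof.* The bounds and the mass of $p$ are elementary. The Fourier transform of $\gamma_a$ has modulus $2\pi e^{-\ell|\omega|}|\sin a\omega|/|\omega|$. By Plancherel's theorem, the left side of (4) is $8\pi^2\int_0^\infty e^{-2\ell\omega}\sin^2(a\omega)\,d\omega/\omega$, which equals the right side. Convolution with the Cauchy density of scale $\ell$ maps $\log(x^2+\ell^2)$ to $\log(x^2+4\ell^2)$, which gives (5). ∎

*Proof of Theorem 1.* Fix a smooth function $0\le\chi\le1$ with compact support in $(-B,B)\setminus\{0\}$. Let $\gamma_a^0(x)=\gamma_a(x)-x\gamma_a(B)/B$, and define a vector field on $I^n$ by
$$X_j(\theta)=\chi(\theta_1)\{\alpha1(j=1)+\beta\gamma^0_{\theta_1}(\theta_j)\}.$$
It satisfies $X_j=0$ when $\theta_j=\pm B$. On the support of $\chi$, the function $a\mapsto\gamma_a^0(a)-\log m$ and its derivative are bounded. Hence $X_1=\chi(\theta_1)\sigma_n^2+O(n^{-2})$ and $\partial_1X_1=O(\sigma_n^2)$.

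Let $Z=(T-\theta_1)/\sigma_n$. Take a smooth odd $F$ with $|F|\le M$, $0\le F'\le1$, and $F'=1$ on $[-M/2,M/2]$. The score is $d-E_\theta d$, so integration by parts in $\theta$ gives
$$\sigma_n^{-1}E\{X_1F'(Z)\}=E\big[F(Z)\{X^T(d-E_\theta d)+\operatorname{div}X\}\big].\tag{6}$$
The factor in braces on the right has second moment $E\|X\|_V^2+E(\operatorname{div}X)^2$.

Given $\theta_1$, the variables $\partial_jX_j$, $j\ge2$, are independent and centred. Therefore
$$E(\operatorname{div}X)^2\le C\sigma_n^4+Cn\beta^2m=o(\sigma_n^2).$$
By Lemma 1, oddness of $\gamma_a^0$ and Hardy's inequality, the edges at vertex $1$ contribute to $E\|X\|_V^2$ at most
$$\Big\{\Big(\frac{nq\alpha^2}{2B}\Big)^{1/2}+(Cn\beta^2m)^{1/2}\Big\}^2=\alpha+o(\sigma_n^2).$$
By (4), the other edges contribute at most
$$\frac{\beta^2}{2\eta^2}\sup_{a\in\operatorname{supp}\chi}\iint_{I^2}\frac{\{\gamma_a^0(x)-\gamma_a^0(y)\}^2}{(x-y)^2}\,dx\,dy\le(1+o(1))\beta\log m.$$
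The second moment is thus at most $(1+o(1))\sigma_n^2$.

Write $\mathcal R=E\min(Z^2,M^2)$. The Cauchy–Schwarz inequality in (6) yields, uniformly in $T$,
$$E\chi(\theta_1)-4\mathcal R/M^2\le E\{\chi(\theta_1)F'(Z)\}\le\mathcal R^{1/2}+o(1).$$
So either $\mathcal R>1$ or $\mathcal R^{1/2}\ge E\chi(\theta_1)-4/M^2-o(1)$. Let $n\to\infty$ and then $E\chi(\theta_1)\to1$. ∎

## Appendix B

We treat two cases together.

- **Case U:** $\theta$ is uniform on $I^n$ and $q\log q=o(n)$. The latter condition is equivalent to $K/\log n\to\infty$.
- **Case E:** $\theta$ satisfies (3).

In Case E, for a large constant $C_0$,
$$v_e\asymp\langle s_e\rangle^{-2},\qquad\#\{j:\theta_j\in A\}\asymp n|A|\ \text{ for all intervals }A\subset I\text{ with }|A|\ge C_0\ell.\tag{7}$$
In Case U, Chernoff's bound gives (7) with probability tending to one. We condition on such a $\theta$, and all estimates below are uniform in it. We take $C_0$ so large that each count in (7) is at least $10$.

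It follows from (7) that
$$v_{ii}\asymp nm,\qquad\sum_{j\ne i}v_{ij}^{1/2}\ge cn\log m,\qquad\#\{e:|s_e|\le t\}\le Cn^2t\quad(t\ge\ell).\tag{8}$$
Averaging the identity $2\zeta_j=(\zeta_j+\zeta_k)+(\zeta_j+\zeta_l)-(\zeta_k+\zeta_l)$ over triangles gives, for $p=1,2$ and $C_0\ell\le t\le2B$,
$$\sum_{j:|\theta_j|\le t}|\zeta_j|^p\le\frac C{nt}\sum_{e:|s_e|\le2t}|\zeta_e|^p.\tag{9}$$

Define
$$\xi_e=\frac{a_e-\mu(s_e)}{v_e^{1/2}},\qquad f_e(x)=\frac{\mu(s_e+xv_e^{-1/2})-\mu(s_e)}{v_e^{1/2}},\qquad h(x)=\min(x^2,|x|).$$
The function $f_e$ is increasing, with $f_e(0)=0$ and $f_e'(0)=1$. By Lemma 1, $|f_e''|\le C$ on a fixed neighbourhood of zero. Hence there is a constant $\epsilon\in(0,1)$ such that, for all real $x$ and $|y|\le\epsilon$,
$$\begin{aligned}(x-y)\{f_e(x)-f_e(y)\}&\ge4\epsilon h(x-y),&\qquad|f_e(y)-y|&\le\min(Cy^2,\epsilon),\\|f_e(x)-x|&\le Cxf_e(x),&|xy|&\le\epsilon h(x)+y^2/\epsilon.\end{aligned}\tag{10}$$
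Since $f_e$ is the derivative of the cumulant generating function of $\xi_e$, we also have $Ee^{t\xi_e}\le e^{t^2}$ for $|t|\le c$.

Let $\Pi$ be the orthogonal projection onto the $n$-dimensional space $\mathcal H=\{(v_e^{1/2}\zeta_e)_e:\zeta\in\mathbb R^n\}$. Put
$$u=\Pi\xi,\qquad\tilde u_e=u_e1(|u_e|>\epsilon),\qquad\bar u=u-\tilde u.$$

**Lemma 3.** *We have $E\sum u_e^2=n$ and*
$$E\sum_eu_e^4\le Cm,\qquad(E\tilde u_e^4)^{1/4}\le C(n\langle s_e\rangle)^{-5},\qquad E\sum_en\langle s_e\rangle|\tilde u_e|\le Cm.$$
*In Case U, $P(\tilde u\ne0)\to0$.*

*Proof.* Let $e=\{j,k\}$. By (7), there are at least $cn\langle s_e\rangle$ disjoint pairs $(j',k')$ of other vertices with $|\theta_{j'}-\theta_j|+|\theta_{k'}-\theta_k|\le C\langle s_e\rangle$. For each pair,
$$\zeta_e=(\zeta_j+\zeta_{k'})-(\zeta_{k'}+\zeta_{j'})+(\zeta_{j'}+\zeta_k).$$
The edges on the right have variance at least $cv_e$, and none is used twice. Averaging over the pairs gives
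$$\Pi_{ee}=\sup_\zeta\frac{v_e\zeta_e^2}{\|\zeta\|_V^2}\le\frac C{n\langle s_e\rangle}\le\frac CK.$$
The Marcinkiewicz–Zygmund inequality gives $E|u_e|^p\le C_p\Pi_{ee}^{p/2}$. The stated moment bounds follow from $p=4$ and $p=40$, together with $\sum\Pi_{ee}=n$ and (8).

All entries of $\Pi$ are $O(1/K)$, so $Ee^{tu_e}\le e^{Ct^2/K}$ for $|t|\le cK$. Thus $P(|u_e|>\epsilon)\le2e^{-cK}$, and a union bound proves the last claim. ∎

Let $\delta$ maximize the likelihood of $\theta+\delta$ over $\|\delta\|_\infty\le1$. Put
$$x_e=v_e^{1/2}\delta_e,\qquad D_e=x_ef_e(x_e)=\delta_e\{\mu(s_e+\delta_e)-\mu(s_e)\},\qquad D=\sum_eD_e.$$
For a long displacement, $D_e$ may grow only linearly. The next lemma recovers superlinear growth in Case E by using many edges at once. Write
$$\nu_{jk}=j+k-n-1,\qquad R_i=\min(i,n+1-i),\qquad G_i=\eta^{-1}\max_{l:|\nu_{il}|\le1}|\delta_i+\delta_l|.$$
In Case E, $|s_{jk}/\eta-\nu_{jk}|\le2\kappa$ and $n\langle s_{jk}\rangle\asymp K+|\nu_{jk}|$.

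**Lemma 4.** *In Case E, $\sum_iG_i\min(G_i,R_i)^{1/2}\le C(K^2D+n)$.*

*Proof.* Put $y_i=(\theta_i+\delta_i)/\eta$ and $Y_{jk}=y_j+y_k$. For $j\ne k$, either choice of sign, and $\nu=\max(\pm\nu_{jk},0)$,
$$\pm Y_{jk}\ge2\nu+4\kappa+1\quad\Longrightarrow\quad D_{jk}\ge\frac{c|Y_{jk}|}{K^2(1+\nu)}.\tag{11}$$
Indeed, for the plus sign, the segment from $s_{jk}/\eta$ to $Y_{jk}$ has length at least $Y_{jk}/2$. It contains $[\nu+2\kappa,2\nu+2\kappa+1]$, on which $v(\eta\,\cdot)\ge cn^2K^{-2}(1+\nu)^{-2}$. The minus sign is symmetric.

Fix $\nu_0\in\{-1,0,1\}$ and put $i'=n+1+\nu_0-i$. Consider the indices $i$ with $\min(Y_{ii'},R_i)\ge C_1$, where $C_1$ is a large constant. Write $Y_i=Y_{ii'}$ and $P_i=\lfloor\min(Y_i,R_i)/20\rfloor$. We claim that
$$\sum_iY_iP_i^{1/2}\le CK^2D.\tag{12}$$

Say that $i$ is of the first kind if at least half of the integers $k\in[i'-P_i,i')$ have $Y_{ik}\ge Y_i/3$, or at least half of the integers $j\in[i-P_i,i)$ have $Y_{ji'}\ge Y_i/3$. For these pairs $\nu_{ik},\nu_{ji'}\le0$. By (11), the edges at $i$ or $i'$ contribute at least $cK^{-2}Y_i(P_i/2-1)$ to $D$. Each edge is counted at most four times, which proves (12) for indices of the first kind.

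For the remaining indices, define
$$\Psi(z)=K^2\sum_{j\ne k}\frac{D_{jk}}{|Y_{jk}|}\,1\{z\text{ lies strictly between }y_j\text{ and }-y_k\},$$
omitting terms with $Y_{jk}=0$. Then $\int\Psi\le2K^2D$. Let $A(z)$ consist of the remaining $i$ with
$$-y_{i'}+Y_i/3<z<y_i-Y_i/3,$$
and let $N=|A(z)|$. We bound $\Psi(z)$ from below in two ways.

- If $i\le l$ belong to $A(z)$, then $-y_{l'}<z<y_i$, $Y_{il'}\ge2C_1/3$ and $\nu_{il'}\le1$. At most $N$ of these pairs have $i=l'$. Hence (11) gives $\Psi(z)\ge cN(N-1)$.
- If $i\in A(z)$, at least $P_i^2/4$ pairs $(j,k)$ in the ranges above satisfy $y_j<Y_i/3-y_{i'}$ and $-y_k>y_i-Y_i/3$. They have $y_j<z<-y_k$, $-Y_{jk}>Y_i/3$ and $-\nu_{jk}\le2P_i+1$. At most $P_i$ of them have $j=k$. Hence (11) gives $\Psi(z)\ge cP_i$.

Consequently $\sum_{i\in A(z)}P_i^{1/2}\le N^2+\max_{i\in A(z)}P_i\le C\Psi(z)$. Integration in $z$ proves (12).

The substitution $y_i\mapsto-y_{n+1-i}$ treats negative $Y_{ii'}$. Finally, $G_i\le C+\max_{\nu_0}|Y_{ii'}|$. The indices not yet covered either have $G_i\le C$, or are among the $O(1)$ indices with $R_i<C_1$. Since $G_i\le Cn$, they contribute $O(n)$. ∎

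**Lemma 5.** *In both cases, $Q:=\sum_e|x_e\tilde u_e|\le D/(4K)+O_p(m)$.*

*Proof.* Case U follows from Lemma 3. In Case E, $|\delta_{i+1}-\delta_i|\le\eta(G_i+G_{i+1})$. Telescoping from $j$ to $n+1-k$ and using $v_e\le Cn^2$ gives
$$|x_{jk}|\le C\sum_{i:|i-j|\le|\nu_{jk}|}G_i.$$
Thus $Q\le CK^{-3}\sum_iG_iU_i$, where
$$U_i=K^3\sum_{j\ne k:\ |i-j|\le|\nu_{jk}|}|\tilde u_{jk}|.$$
By Lemma 3, $(EU_i^4)^{1/4}\le CK^3\sum_{\nu\ge0}(1+\nu)(K+\nu)^{-5}\le C$. For any fixed $\vartheta>0$,
$$G_iU_i\le\vartheta G_i\min(G_i,R_i)^{1/2}+\vartheta^{-2}U_i^3+CnU_i1(U_i>\vartheta R_i^{1/2}).$$
The last term has mean $O(nR_i^{-3/2})$. So the last two terms sum over $i$ to $O_p(n)$. Apply Lemma 4 and take $\vartheta$ small. ∎

Define the nonlinear remainder
$$w=\hat\theta-\theta-V^{-1}(d-E_\theta d).$$
Let $\mathcal L$ be the set of odd 1-Lipschitz functions on $I$. We identify $\phi\in\mathcal L$ with the vector $(\phi(\theta_j))_j$.

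**Proposition 1.** *In both cases there is $\Gamma=O_p(1)$ such that, with probability tending to one, the MLE exists and*
$$|\phi^TVw|\le\Gamma n\quad(\phi\in\mathcal L),\qquad\sum_{e:|s_e|\le t}|w_e|\le\Gamma nt(mt)^{1/2}\quad(t\ge\ell).\tag{13}$$

*Proof.* The log-likelihood of $\theta+t\delta$ has nonnegative derivative at $t=1$. This says that $D\le x^T\xi=x^Tu$. By (10),
$$D\le D/4+\|u\|^2/\epsilon+Q.$$
Lemmas 3 and 5 give $D=O_p(n)$, and then $Q=O_p(m)$.

Fix $M$, and suppose that $D\le Mn$ and $|\delta_i|=1$ for some $i$. Since $D\ge c\sum_e\delta_e^2\ge c(n-2)\sum_j\delta_j^2$, at most $CM$ vertices have $|\delta_j|>1/2$. Every other vertex has $D_{ij}\ge cv_{ij}^{1/2}$ by (10). So (8) gives $D\ge cn\log m-CMm$, a contradiction for large $n$. Hence, with probability tending to one, $\delta$ is an interior point and $\hat\theta=\theta+\delta$.

On this event $f(x)-u\perp\mathcal H$ and $x_e-u_e=v_e^{1/2}w_e$. For $\phi\in\mathcal L$ we have $|\phi_e|\le|s_e|\le v_e^{-1/2}$. Therefore
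$$|\phi^TVw|=\Big|\sum_ev_e^{1/2}\phi_e\{x_e-f_e(x_e)\}\Big|\le CD,$$
which is the first bound.

Next we show that $\sum_eh(x_e-u_e)=O_p(m)$, using $h(a+b)\le C\{h(a)+h(b)\}$. If $q>n$, the sum is at most $C(D+\|u\|^2)=O_p(m)$. If $q\le n$, orthogonality gives
$$(x-\bar u)^T\{f(x)-f(\bar u)\}=\tilde u^T\{f(x)-u\}+x^T\tilde u+(x-\bar u)^T\{\bar u-f(\bar u)\}.$$
The left side is at least $4\epsilon\sum h(x_e-\bar u_e)$. The three terms on the right are bounded as follows.

- The first is at most $C\sum n\langle s_e\rangle|\tilde u_e|=O_p(m)$, because $|f_e|\le qv_e^{-1/2}$ and $\tilde u^Tu\ge0$.
- The second is at most $Q=O_p(m)$.
- The third is at most $\epsilon\sum h(x_e-\bar u_e)+C\sum u_e^4$, by (10).

Thus $\sum h(x_e-\bar u_e)=O_p(m)$. Since $\sum h(\tilde u_e)=O_p(m)$ as well, the claim follows.

Finally, $\sum_{e\in A}|z_e|\le\{|A|\sum h(z_e)\}^{1/2}+\sum h(z_e)$ for any set $A$ of edges. Take $z=x-u$ and $A=\{e:|s_e|\le t\}$, and use (8) and $v_e^{-1/2}\le Ct$ on $A$. This gives the second bound. ∎

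## Appendix C

We now deduce from (13) that $w$ is negligible at a typical vertex. Divide $I$ into equal *blocks*, whose number is a power of two and at least two. Choose their length $L\ge\ell$ so that
$$L\asymp\ell\ \text{ in Case E},\qquad L\asymp\min(\ell\log n,1)\ \text{ in Case U}.$$
Define
$$\mathcal E(W,\phi)=\frac12\iint_{I^2}J(x-y)\{W(x)-W(y)\}\{\phi(x)-\phi(y)\}\,dx\,dy.$$

**Lemma 6.** *Let $W$ be odd and constant on blocks. There is $S\in L^1(I)$ with $\|S\|_1=\sup_{\phi\in\mathcal L}\mathcal E(W,\phi)$ such that:*

*(i) $|\{x:|x|\le b,\ |W(x)|>z\}|\le C_b\|S\|_1/z$ for $b<B$ and $z>0$;*

*(ii) $|W(x)|\le C\int_I|S(y)|(|x-y|+L)^{-1}dy$ for almost every $x$.*

*Proof.* We use the classical Möbius invariance of the kernel. Let
$$\tau(x)=\log\frac{\sinh\{(B+x)/2\}}{\sinh\{(B-x)/2\}}.$$
This is an odd bijection from $(-B,B)$ to $\mathbb R$, with $\tau'(x)\asymp e^{|\tau(x)|}\asymp(B-|x|)^{-1}$. Since $e^{\tau(x)}$ is a Möbius function of $e^x$,
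$$J(x-y)=\tau'(x)\tau'(y)J(\tau(x)-\tau(y)).$$
Put $\widetilde W=W\circ\tau^{-1}$ and
$$N(t)=\int_{-\infty}^0\int_{|t|}^\infty J(y-x)\,dy\,dx=\sum_{k\ge1}\frac{e^{-k|t|}}k,\qquad\widetilde S=N*d\widetilde W,\qquad S=\widetilde S\circ\tau.$$
Writing the increments of $W$ and $\phi$ as integrals gives $\mathcal E(W,\phi)=\int_IS\phi'$. The function $S$ is even, so the formula for $\|S\|_1$ follows.

We next invert this convolution. We have $\widehat N(\omega)=(\pi\omega\coth\pi\omega-1)/\omega^2$. The product formula for the Bessel function of order $3/2$ (Watson, 1944, §15.41) states that
$$\pi\omega\cosh\pi\omega-\sinh\pi\omega=\frac{(\pi\omega)^3}3\prod_{k\ge1}\Big(1+\frac{\omega^2}{\omega_k^2}\Big),$$
where $\omega_k\in(k,k+\frac12)$ solves $\tan\pi\omega_k=\pi\omega_k$. Logarithmic differentiation yields
$$\frac{\pi^2}{\widehat N(\omega)}=3+2\sum_{k\ge1}\frac{\omega^2}{\omega^2+\omega_k^2}.$$
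Since $\int N=\pi^2/3$, the function $\pi^2\widetilde W(t)-3\int_0^t\widetilde S$ decays exponentially. Its Fourier transform is that of $\widetilde S$ multiplied by $\sum_k-2i\omega/(\omega^2+\omega_k^2)$. The partial sums of this multiplier are uniformly bounded, so
$$\pi^2\widetilde W(t)=3\int_0^t\widetilde S+(H*\widetilde S)(t),\qquad H(t)=\operatorname{sgn}(t)\sum_{k\ge1}e^{-\omega_k|t|}.\tag{14}$$
Here the convolution is an $L^2$ limit of partial sums. It agrees with the principal value away from the jumps of $\widetilde W$, where $\widetilde S$ is smooth. The location of the $\omega_k$ gives $|H(t)|\le(e^{|t|}-1)^{-1}$ and $H(t)=1/t+O(1)$.

For (i), note that $\int e^{-|t|}|\widetilde S(t)|\,dt\asymp\|S\|_1$. For $|t|\le\tau(b)$, the right side of (14) is therefore
$$\mathrm{p.v.}\int_{|t'|\le\tau(b)+1}\frac{\widetilde S(t')}{t-t'}\,dt'+O_b(\|S\|_1).$$
Kolmogorov's inequality states that $|\{t:|\mathrm{p.v.}\int g(t')(t-t')^{-1}dt'|>z\}|\le C\|g\|_1/z$ for integrable $g$ (Stein, 1970, Chapter II). This proves (i).

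For (ii), we may assume that $x>0$ is the centre of a block. Put $t=\tau(x)$. Then $\widetilde W$ is constant on $[t-h_0,t+h_0]$, where $h_0=cLe^t\le1$. Integrate (14) against the tent function of mass one on this interval. Using the oddness of $H$ and writing $t'=\tau(y)$, we obtain
$$|W(x)|\le C\int_I\Big\{1(0<y<x)+\frac{e^{-|t-t'|}}{\min(|t-t'|,1)+h_0}\Big\}\tau'(y)|S(y)|\,dy.$$
For $0<y<x$ we have $\tau'(y)\le C/(B-y)\le C/(|x-y|+L)$, which handles the indicator. The second term, multiplied by $\tau'(y)$, obeys the same bound:

- If $|t-t'|\le1$, then $\tau'(y)\asymp e^t$ and $|t-t'|\asymp e^t|x-y|$.
- If $t'>t+1$, it is at most $Ce^t\le C/(B-x)$, and $|x-y|+L\le3(B-x)$.
- If $0<t'<t-1$, it is at most $C\tau'(y)$.
- If $t'\le\min(0,t-1)$, it is at most $C$. ∎

Partition $I$ into *cells* $I_1,\dots,I_n$. In Case E, $I_j$ has centre $t_j$ and length $\eta$. In Case U, each block is split equally among the vertices whose parameters lie in it. Put $\rho=\eta/|I_j|$ on $I_j$. In both cases $\rho$ is constant on blocks, $\rho\asymp1$, and $|x-\theta_j|\le CL$ on $I_j$.

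For $\phi\in\mathcal L$, let
$$\Phi(x,y)=J(\max\{|x+y|,L\})\{\phi(x)+\phi(y)\}.$$
Then
$$|\Phi|\le\frac C{|x+y|+L},\qquad|\nabla\Phi|\le\frac C{(|x+y|+L)^2}.\tag{15}$$
The irregularity of the parameters is measured by
$$\Omega(x)=|\rho(x)-1|+\sup_{\phi\in\mathcal L}\Big|\int_I\Phi(x,y)\{\rho(y)-1\}\,dy\Big|.$$
In Case E, $\Omega=0$.

**Lemma 7.** *In Case U, both $\sup\Omega$ and $\sup_{z\in I}\int_I\Omega(x)(|x-z|+L)^{-1}dx$ tend to zero in probability.*

*Proof.* For $R\in\{L,2L,\dots,2B\}$, let $\rho_R$ be the average of $\rho$ over the dyadic subintervals of $I$ of length $R$. Thus $\rho_L=\rho$ and $\rho_{2B}=1$. Note that $nL/\log^2n\to\infty$.

Consider a run of $k$ consecutive dyadic intervals of length $R$. The sum of the absolute deviations of their counts from their means is a maximum of $2^k$ signed sums. Each signed sum has bounded independent summands and variance at most $CnkR$. Apply Bernstein's inequality with exponent $k+4\log n$, followed by a union bound. With probability tending to one, the average of $|\rho_R-1|$ over every such run is at most
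$$C\Big(\frac{1+k^{-1}\log n}{nR}\Big)^{1/2}.$$
Taking $k=1$, and then summing over runs of doubling length around $z$, gives
$$\|\rho_R-1\|_\infty\le C\Big(\frac{\log n}{nR}\Big)^{1/2},\qquad\sup_{z\in I}\int_I\frac{|\rho_R(y)-1|}{|y-z|+R}\,dy\le\frac{C\log n}{(nR)^{1/2}}.\tag{16}$$

Write $\rho-1=\sum_{R<2B}(\rho_R-\rho_{2R})$. On each dyadic interval of length $2R$, the summand has mean zero, and its modulus is at most the average of $|\rho_R-1|$ there. Use the first bound in (15) on intervals within distance $R$ of $-x$, and the second bound on the others. This gives
$$\Omega(x)\le|\rho(x)-1|+C\sum_R\log\frac{2R}L\int_I\frac{R\,|\rho_R(y)-1|}{(|x+y|+R)^2}\,dy.$$
By (16), $\sup\Omega\le C\{\log n/(nL)\}^{1/2}\to0$. Also
$$\int_I\frac{R\,dx}{(|x+y|+R)^2(|x-z|+L)}\le\frac{C\log(2R/L)}{|y+z|+R},$$
as is seen by splitting at $|x-z|=(|y+z|+R)/2$. By (16), the second supremum is therefore at most
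$$C\sum_R\frac{\log^2(2R/L)\log n}{(nR)^{1/2}}\le\frac{C\log n}{(nL)^{1/2}}\to0.\qquad∎$$

**Proposition 2.** *In both cases, $n^{-1}\sum_jP(|w_j|>\varepsilon\sigma_n)\to0$ for every $\varepsilon>0$. In Case U the probability includes the randomness of $\theta$.*

*Proof.* Work on the event of Proposition 1, and put $\Delta=\Gamma(mL)^{1/2}/n$. We have $mL=O(1)$ in Case E and $mL=O(\log n)=o(K)$ in Case U. So $\Delta=o_p(\sigma_n)$.

Set $w(x)=w_j$ on $I_j$, and let $\bar w$ be its average on blocks. Write $w^*(x)=\bar w(x)+\bar w(-x)$. By (9) and (13),
$$\sum_{|\theta_j|\le t}|w_j|\le C\Gamma(mt)^{1/2}\qquad(t\ge\ell).\tag{17}$$
Hence $\iint_{|x+y|\le2L}|w(x)+w(y)|\le CL\Delta$. Average $y$ over the block containing $-x$, and then over a neighbouring block. This yields
$$\|w^*\|_1+\|w-\bar w\|_1+L\,\mathrm{TV}(\bar w)\le C\Delta,\tag{18}$$
where TV denotes total variation.

Let $\phi\in\mathcal L$. For $e=\{j,k\}$ and $(x,y)\in I_j\times I_k$, Lemma 1, (7) and (15) give
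$$|v_e\phi_e-\Phi(x,y)|\le C\min\{\langle s_e\rangle^{-1},L\langle s_e\rangle^{-2}\}.$$
On $I_j^2$ we have $|\Phi|\le C/\langle\theta_j\rangle$. Sum (13) and (17) over $t=\ell,2\ell,4\ell,\dots$ to get
$$\Big|\eta^2\phi^TVw-\iint\Phi(x,y)w(x)\rho(x)\rho(y)\,dx\,dy\Big|\le\frac{C\Gamma}n\sum_t(mt)^{1/2}\Big\{\min\Big(1,\frac Lt\Big)+\frac1{nt}\Big\}\le C\Delta.$$
By the first bound in (13), the double integral is itself at most $C\Delta$ in modulus. We modify it in three steps.

1. Replace $w$ by $\bar w$. The function $x\mapsto\int\Phi(x,y)\rho(y)dy$ has bounded oscillation on each block, by (15). So the change is at most $C\|w-\bar w\|_1\le C\Delta$.
2. Replace $\rho(y)$ by $1$. The change is at most $C\int|\bar w|\Omega$.
3. Replace $\rho\bar w$ by its odd part $W$. Nothing changes, because $\int\Phi(x,y)dy$ is odd.

After the substitution $y\mapsto-y$, the result is $\mathcal E(W,\phi)$ with $J(s)$ replaced by $J(\max\{|s|,L\})$. Removing this truncation changes it by at most
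$$L\,\mathrm{TV}(W)\le L\,\mathrm{TV}(\bar w)+2\int|\rho-1||\bar w|.$$
The function $S$ of Lemma 6 therefore satisfies $\|S\|_1\le C\Delta+C\int|\bar w|\Omega$.

The identity $2W(x)=\{\rho(x)+\rho(-x)\}\bar w(x)-\rho(-x)w^*(x)$ gives $|\bar w|\le C(|W|+|w^*|)$. By (18), Lemma 6(ii) and Lemma 7,
$$\|S\|_1\le C\Delta+o_p(1)(\Delta+\|S\|_1).$$
Thus $\|S\|_1\le C\Delta$ with probability tending to one. Lemma 6(i) and (18) now show that
$$|\{x:|x|\le b,\ |w(x)|>\varepsilon\sigma_n\}|\le\frac{C_b\Delta}{\varepsilon\sigma_n}=o_p(1).$$
The cells have length of order $1/n$, so letting $b\uparrow B$ completes the proof. ∎

## Appendix D

It remains to study the linear term. Let $\mathbf e_i$ be the $i$th coordinate vector. In Case E, put
$$g^i=\mathbf e_i/v_{ii}+\beta\,(\gamma_{t_i}(t_j))_{j\le n}.$$

**Proposition 3.** *(i) Under (7), $\|V^{-1}\mathbf e_i-\mathbf e_i/v_{ii}\|_V\le C(\log m)^{1/2}/n$ for all $i$.*

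*(ii) In Case E, $\|V^{-1}\mathbf e_i-g^i\|_V\le C_b/n$ whenever $|t_i|\le b<B$.*

*Proof.* We use $\|V^{-1}\mathbf e_i-g\|_V=\sup|\zeta^T(Vg-\mathbf e_i)|$, where the supremum is over $\|\zeta\|_V=1$. Fix such a $\zeta$. By (9), $\sum_{|\theta_j|\le t}\zeta_j^2\le Ct/n$ for $t\ge\ell$. Hence, with the terms $j=k$ included,
$$\sum_j\zeta_j^2\le\frac Cn,\qquad\sum_{j,k}\frac{(\zeta_j+\zeta_k)^2}{\langle s_{jk}\rangle^2}\le C.\tag{19}$$

Say that a probability vector $(p_j)$ is *concentrated at $a$* if $p_j\le C\ell/(n\langle\theta_j-a\rangle^2)$. In that case $\sum p_j^2\le C/(n\ell)$ and $\sum\langle\theta_j-a\rangle^2p_j^2\le C\ell/n$. If $p^+$ and $p^-$ are concentrated at $\theta_i$ and $-\theta_i$, then (19) and the Cauchy–Schwarz inequality give
$$|\zeta^T(p^++p^-)|=\Big|\sum_{j,k}(\zeta_j+\zeta_k)p_j^+p_k^-\Big|\le\frac Cn.\tag{20}$$
By (7) and (8), $p^0=V\mathbf e_i/v_{ii}-\mathbf e_i$ is a probability vector concentrated at $-\theta_i$.

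(i) Let $r_k=2^kC_0\ell$, stopping at the first $k$ with $r_k\ge2B$. Let $A_k^\pm$ be the average of $\zeta_j$ over $|\theta_j\mp\theta_i|\le r_k$. Both $(A_k^++A_k^-)^2$ and $(A_k^++A_{k+1}^-)^2$ are at most
$$\frac C{n^2r_k^2}\sum_{j,l:|s_{jl}|\le3r_k}(\zeta_j+\zeta_l)^2.$$
By (19), these bounds sum over $k$ to $O(n^{-2})$. There are $O(\log m)$ scales, and $A_k^+=A_k^-$ at the last one. Telescoping gives $|A_0^+|\le C(\log m)^{1/2}/n$. Since $|\zeta^Tp^0+A_0^+|\le C/n$ by (20), part (i) follows.

(ii) Write $\gamma=\gamma_{t_i}$, $\boldsymbol\gamma=(\gamma(t_j))_j$, and $\zeta(x)=\zeta_j$ on $I_j$. For $(x,y)\in I_j\times I_k$, put $s=x+y$ and
$$\Xi(x,y)=1(j\ne k)v_{jk}\{\gamma(t_j)+\gamma(t_k)\}-\frac{\gamma(x)+\gamma(y)}{s^2+\ell^2}.$$
For $j\ne k$, Lemma 1 and (7) give $|v_{jk}-(s^2+\ell^2)^{-1}|\le C(1+\ell\langle s\rangle^{-3})$. Hence
$$\langle s\rangle|\Xi|\le C\Big(1+\frac\ell{\langle s\rangle^2}\Big)|\gamma(x)+\gamma(y)|+\frac C{\langle s\rangle}\big\{|\gamma(x)-\gamma(t_j)|+|\gamma(y)-\gamma(t_k)|\big\}.$$
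The right side is bounded in $L^2(I^2)$, because Lemma 2 gives $\int_I\gamma^2\le C$ and
$$\int\{\gamma(x)-\gamma(x-s)\}^2dx\le Cms^2,\qquad\sum_j\int_{I_j}\{\gamma-\gamma(t_j)\}^2\le Cm\eta^2.$$
The diagonal cells contribute at most $C\eta\int\gamma(x)^2x^{-2}dx\le C$ to $\iint\langle s\rangle^2\Xi^2$, by Hardy's inequality. So $\iint\langle s\rangle^2\Xi^2\le C$. By (19) and the Cauchy–Schwarz inequality,
$$\eta^2\zeta^TV\boldsymbol\gamma=\int_I\zeta(x)\int_I\frac{\gamma(x)-\gamma(y)}{(x-y)^2+\ell^2}\,dy\,dx+O(1/n).$$

The function $\gamma$ is uniformly bounded and Lipschitz on $|x|\ge(b+B)/2$. Extending the inner integral to $\mathbb R$ therefore changes it by at most $C_b\{1+|\gamma(x)|+|\log(B-|x|)|\}$. This is bounded in $L^2(I)$, while $\|\zeta\|_{L^2(I)}\le C/n$. By (5),
$$\beta\zeta^TV\boldsymbol\gamma=\tfrac12\zeta^T(p^+-p^-)+O_b(1/n),\qquad p_j^\pm=\int_{I_j}p(x\mp t_i)\,dx.$$
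The vectors $p^\pm$ have mass $1-O_b(\ell)$. Normalizing them changes the right side by $O_b(\ell\|p\|_{L^2}/n)=O_b(1/n)$, and makes them concentrated at $\pm\theta_i$. Finally,
$$\zeta^T(Vg^i-\mathbf e_i)=\zeta^T(p^++p^0)-\tfrac12\zeta^T(p^++p^-)+O_b(1/n),$$
and (20) applies to both terms. ∎

*Proof of Theorem 2.* Assume (a). By exchangeability and Proposition 2, $\max_{i\le r}|w_i|=o_p(\sigma_n)$ under the joint law. By Markov's inequality, there are sets $\Theta_n$ of relative volume tending to one on which (7) holds and this estimate holds conditionally, uniformly in $\theta$.

On $\Theta_n$ we have $v_{ii}\asymp nq\asymp\sigma_n^{-2}$. Since $\operatorname{Var}_\theta(\zeta^Td)=\|\zeta\|_V^2$, Proposition 3(i) gives
$$v_{ii}^{1/2}(\hat\theta_i-\theta_i)=v_{ii}^{-1/2}(d_i-E_\theta d_i)+O_p\{(q\log q/n)^{1/2}\}+o_p(1).$$
The $\xi_e$ have bounded third moments, and $v_{ij}/v_{ii}\le C/K\to0$ for $j\ne i$. Lyapunov's theorem and the Cramér–Wold device give (b). Clearly (b) implies (c).

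Assume (c). Then $v_{11}^{1/2}(T_n-\theta_1)\Rightarrow N(0,1)$ also under the joint law of Theorem 1. If (a) fails, pass to a subsequence on which $q\log q/n\to\lambda\in(0,\infty]$ and one of the following holds.

- Suppose $q=o(n)$. Given $\theta_1\in(-B,B)$, the variable $v_{11}$ has mean $(1+o(1))nq/(2B)$ and variance $O(nq^3)$, by Lemma 1. So $v_{11}\sigma_n^2\to1+B\lambda/\pi^2$ in probability.
- Suppose $q\ge cn$. Then $\min_{j>1}|s_{1j}|=O_p(1/n)$, so $n^2/v_{11}=O_p(1)$. Hence $v_{11}\sigma_n^2\to\infty$ in probability.

In either case, $(T_n-\theta_1)/\sigma_n$ converges to a centred normal law, possibly degenerate, with variance less than one. This contradicts Theorem 1 for large $M$. ∎

*Proof of Theorem 3 and Corollary 1.* Existence is part of Proposition 1. Fix $b<B$ close to $B$, and consider vertices with $B-b\le|t_i|\le b$.

Apply the inequality $|\zeta_j|\le(V^{-1})_{jj}^{1/2}\|\zeta\|_V$ to $\zeta=V^{-1}\mathbf e_i-g^i$. Since $g_i^i\le C\sigma_n^2$, the case $j=i$ shows that $(V^{-1})_{ii}=O_b(\sigma_n^2)$. The general case then gives
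$$(V^{-1})_{ij}=\frac{1(i=j)}{v_{ii}}+\beta\log\frac{\langle\theta_i+\theta_j\rangle}{\langle\theta_i-\theta_j\rangle}+O_b(\sigma_n/n).\tag{21}$$
If $q=o(n)$, Lemma 1 gives
$$\eta v_{ii}=\int_Iv(\theta_i+y)\,dy+O(q^2/n)\sim q,$$
so $1/v_{ii}\sim\alpha$. If $q\ge cn$, both $1/v_{ii}$ and $\alpha$ are $O(n^{-2})=o(\sigma_n^2)$. Passing to subsequences shows that $(V^{-1})_{ii}\sim\sigma_n^2$ for every sequence $q\to\infty$.

The linear term $\{V^{-1}(d-E_\theta d)\}_i$ is a linear combination of the independent variables $\xi_e$. By Proposition 3(ii), each coefficient has modulus at most
$$v_e^{1/2}|g_e^i|+\frac{C_b}n\le\frac{Cm}{v_{ii}}+C\beta m+\frac{C_b}n=o(\sigma_n).$$
Here we used that $\gamma_{t_i}$ is odd and $m$-Lipschitz. Lyapunov's theorem shows that the linear terms are jointly asymptotically normal, with covariances given by (21).

These estimates are uniform for fixed $b$, so their conclusions persist when $b=b_n\uparrow B$ sufficiently slowly. We also require $\log(B-b_n)=o(\log m)$. By Proposition 2 and Markov's inequality, there is $\varepsilon_n\to0$ such that
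$$\mathcal G_n=\{i:\ B-b_n\le|t_i|\le b_n,\ \ P(|w_i|>\varepsilon_n\sigma_n)\le\varepsilon_n\}$$
has $n-o(n)$ elements. This proves Theorem 3.

If $\lambda<\infty$, then $q=o(n)$ and $v_{ii}\sigma_n^2\to1+B\lambda/\pi^2$ on $\mathcal G_n$. If $\lambda=\infty$, then $v_{ii}\sigma_n^2\ge cm\log m/n\to\infty$. For consecutive vertices in $\mathcal G_n$, the limiting correlation is $\lim\beta\log m/\sigma_n^2=B\lambda/(\pi^2+B\lambda)$. This proves Corollary 1. ∎
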